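# THE SPEED OF SOCIAL LEARNING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel, Mossel, Strack and Tamuz proved that a myopic Bayesian agent who watches another agent's actions learns at a strictly lower exponential rate if she is watched in return. We give a short, self-contained proof of their theorem, including all of its exact rates. The main step is a Chernoff bound for the likelihood ratio of a decreasing event. It shows that the evidence carried by a wrong consensus is at least an explicit linear function of time in every period, and so replaces the asymptotic analysis of the agents' thresholds.

JEL classifications: C73, D82, D83

## 1. Introduction

People who face the same uncertain choice learn both from their own experience and from what others do. When two of them watch each other, each one's action partly echoes the earlier actions of the other. Harel, Mossel, Strack, and Tamuz [2014], henceforth HMST, showed that this echo can slow learning.

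In their model two myopic Bayesian agents repeatedly guess a binary state, and each receives a new binary signal in every period. The probability of a wrong guess decays exponentially, at a rate that depends on who observes whom.

1. **Unidirectional observation.** If only agent 1 sees the other's actions, she learns faster than she would alone. Seeing just the latest action gives her the same rate as seeing all of them.

2. **Bidirectional observation.** If each sees the other's actions, agent 1 learns strictly more slowly than in the first case. The proof goes through *groupthink*, the event that both agents are wrong in every period.

The difficult part of the theorem is the rate of groupthink. An agent stays with a wrong consensus while the log-likelihood ratio $L_n$ of her signals remains below a threshold. But that threshold depends on the probability of having remained below the earlier ones. HMST resolve this circularity asymptotically. They take the limit inferior of the thresholds' slopes, bound the probability of the consensus in the state where it is correct, exclude a slope above the drift, and prove a large deviation estimate for the unknown barrier along a subsequence. A fixed-point equation comes out at the end.

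We start from the fixed point and compare the thresholds with it at each finite time. Let $I(y)$ be the exponential rate of the event $L_n\le ny$ in state $+1$. Call the log-likelihood ratio of an event in favor of state $-1$ its *evidence*. Our main tool (Lemma 2) is the following:

> A decreasing event on which $L_n\le ny$ carries evidence at least $nI(y)$.

During a consensus on $-1$, an agent's $L_n$ is below the evidence $r_n$ carried by her first $n$ actions. If $I(x)=x$, the lemma therefore makes $r_n<nx$ impossible. So the consensus persists whenever two independent random walks stay below a straight line of slope $x$, which bounds the rate of groupthink by $2I(x)=2x$. The reverse bound comes from adding the two agents' log-likelihood ratios in the last period.

The same lemma, with $y=0$, replaces the analysis of run lengths in the unidirectional case. The only limit theorem we use is the central limit theorem.

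**Relation to the literature.** The model and Theorem 1 are due to HMST. We also keep three of their ideas: to study a constant run of wrong actions, to factor it into one event for each agent, and to bound the probability of staying below a line by a ballot argument. Harel, Mossel, Strack, and Tamuz [2021] extend the fixed-point analysis to many agents and general signals. Huang, Strack, and Tamuz [2024] and Brandl [2025] bound the speed of learning on general networks, but their bounds are too large to separate the two cases above.

The closest recent work is Liu [2026], who shows that for binary signals and forward-looking agents who all observe each other, the rate of learning equals the rate of groupthink. Liu's upper bound on the rate selects an infinite history by the Borel–Cantelli lemma, and relates the upper and lower limits of its likelihood slopes through a survival estimate. The lower bound uses Hölder's inequality and a switching lemma. We use Liu's parametrization of $I$. Rospuskova [2026] shows that a group learns faster than a single agent for general symmetric signals. Both papers bound the probability of simultaneous mistakes by a change of measure, and Proposition 7 is an elementary bound of that kind.

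The probabilistic ingredients are classical: exponential tilting (Cramér [1938], Chernoff [1952]), the monotone coupling of two coins, and cyclic rotation (Dvoretzky and Motzkin [1947], Spitzer [1956]). Our contribution is to combine the first two so as to bound the thresholds directly. Everything needed about the model is proved below.

## 2. Definitions and results

### 2.1. The probability space

Fix $p\in(1/2,1)$, and put $q=1-p$ and $\lambda=\log(p/q)$. The state $\Theta$ is uniform on $\{+1,-1\}$. In period $k$, agent $i\in\{1,2\}$ receives a signal $X^i_k\in\{+1,-1\}$. Given $\Theta$, all signals are independent, and each equals $\Theta$ with probability $p$. We write $\mathbb P^\pm$ for probability conditioned on $\Theta=\pm1$. The log-likelihood ratio of agent $i$'s first $n$ signals is
$$L^i_n=\lambda\,(X^i_1+\dots+X^i_n).$$

### 2.2. The agents' actions

In each period an agent plays the state with the higher posterior probability. If she is indifferent she plays $0$, which counts as a mistake. In period $n$ she knows her own first $n$ signals, and her action is denoted

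- $A^i_n$ if she sees nothing else;
- $B^1_n$ if she is agent 1 and also sees $A^2_{n-1}$;
- $C^1_n$ if she is agent 1 and also sees $A^2_1,\dots,A^2_{n-1}$;
- $D^i_n$ if she also sees the other agent's actions $D^{3-i}_1,\dots,D^{3-i}_{n-1}$.

Groupthink is the event
$$G_n=\{D^i_k\ne+1\text{ for all }k\le n\text{ and }i=1,2\}.$$

### 2.3. Asymptotics

Let $a_p$, $b_p$ and $c_p$ be the limits of $-\frac1n\log\mathbb P[Y_n\ne\Theta]$ for $Y_n=A^i_n$, $B^1_n$ and $C^1_n$ respectively. Their existence is part of the theorem. Let
$$\overline d_p=\limsup_{n\to\infty}-\frac1n\log\mathbb P[D^i_n\ne\Theta],\qquad \overline g_p=\limsup_{n\to\infty}-\frac1n\log\mathbb P^+[G_n].$$
Reversing all signals reverses all actions, so each action satisfies $\mathbb P[Y_n\ne\Theta]=\mathbb P^+[Y_n\ne+1]$.

### 2.4. Main result

For $u\in[0,1]$, write $D_{KL}(u\|p)=u\log\frac up+(1-u)\log\frac{1-u}q$.

**Theorem 1** (HMST).

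1. *With no observation, $a_p=D_{KL}(\frac12\|p)$.*

2. *With unidirectional observation,*
$$b_p=c_p=D_{KL}(p^*\|p)+a_p>a_p,\qquad\text{where } p^*=\tfrac12(1+a_p/\lambda).$$

3. *With bidirectional observation,*
$$\overline d_p\le\overline g_p=D_{KL}(1-\hat p\|p)<b_p,$$
*where $\hat p$ is the only solution in $[0,p)$ of $2D_{KL}(\hat p\|p)=D_{KL}(1-\hat p\|p)$.*

The proof also shows that the limit superior defining $\overline g_p$ is a limit.

### 2.5. The constants

Let $m=(p-q)\lambda$. For $|y|\le\lambda$ put
$$u(y)=\tfrac12(1+y/\lambda),\qquad I(y)=D_{KL}(u(y)\|p).$$
Since $u(m)=p$, the function $I$ is continuous and strictly decreasing on $[-\lambda,m]$, with $I(m)=0$. Since $u(-y)=1-u(y)$, the entropy terms cancel in $I(-y)-I(y)$, leaving
$$I(-y)=I(y)+y.\tag{1}$$

Put $a=I(0)$, so that $0<a<I(-m)=m$, and put $b=I(-a)=I(a)+a$. The function $I(y)-y$ is strictly decreasing on $[-\lambda,m]$, positive at $0$ and negative at $a$. It therefore has exactly one zero $x$ in this interval:
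$$I(x)=x,\qquad 0<x<a.$$
By (1), $I(y)=y$ is equivalent to $2I(y)=I(-y)$. Hence $\hat p$ exists, is unique, and equals $u(x)$. The three rates in the theorem are thus $a$, $b$ and $I(-x)=2x$, and they satisfy
$$a=I(0)<I(-x)<I(-a)=b.$$
It remains to prove that $a_p=a$, that $b_p=c_p=b$, and that $\overline d_p\le\overline g_p=2x$.

## 3. No observations

We begin with two estimates on the signals of a single agent. For $\omega\in\{+1,-1\}^n$ and $k\le n$, write $L_k=\lambda(\omega_1+\dots+\omega_k)$, so that $\mathbb P^+[\omega]=e^{L_n}\mathbb P^-[\omega]$. The *evidence* of a nonempty set $W$ of such sequences is
$$r(W)=\log\frac{\mathbb P^-[W]}{\mathbb P^+[W]}.$$
Suppose that what agent $i$ knows about the other's signals is exactly that they lie in a set $W$. By Bayes' rule and conditional independence, her action in period $n$ is
$$\operatorname{sgn}\big(L^i_n-r(W)\big).\tag{2}$$
Call $W$ *decreasing* if it is closed under changing a signal from $+1$ to $-1$.

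**Lemma 2.** *Let $|y|\le m$. If $W\subseteq\{+1,-1\}^n$ is nonempty and decreasing, and $L_n\le ny$ on $W$, then*
$$r(W)\ge nI(y).$$

*Proof.* Let $\mathbb Q$ be the law of independent signals that equal $+1$ with probability $u=u(y)\in[q,p]$. For one signal, $\log(\mathbb P^+/\mathbb Q)$ is an affine function of $L_1$, with slope $s=\frac1{2\lambda}\log\frac{p(1-u)}{qu}\ge0$. Under $\mathbb Q$ it has mean $-I(y)$, while $L_1$ has mean $y$. Hence, for $n$ signals,
$$\mathbb P^+[\omega]=e^{-nI(y)+s(L_n-ny)}\,\mathbb Q[\omega].\tag{3}$$
Summing over $W$ gives $\mathbb P^+[W]\le e^{-nI(y)}\mathbb Q[W]$.

A sample from $\mathbb Q$ becomes a sample from $\mathbb P^-$ if each $+1$ is independently changed to $-1$ with probability $1-q/u$. These changes never take a sequence out of $W$, so $\mathbb Q[W]\le\mathbb P^-[W]$. $\square$

Taking $W=\{L_n\le ny\}$ and using $\mathbb P^-[W]\le1$ gives the usual Chernoff bound:
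$$\mathbb P^+[L_n\le ny]\le e^{-nI(y)}\qquad\text{for }|y|\le m.\tag{4}$$

The second estimate is the standard fact that staying below a line is exponentially no less likely than ending below it. Its proof is in the appendix. Let
$$E_n(y)=\{\omega: L_k<(k-1)y\text{ for }k=1,\dots,n\}.$$

**Lemma 3.** *If $|y|\le m$, then $\mathbb P^+[E_n(y)]\ge e^{-nI(y)-o(n)}$.*

An agent who sees only her own signals plays $A^i_n=\operatorname{sgn}L^i_n$. Since $E_n(0)\subseteq\{L_n\le0\}$, Lemma 3 and (4) give
$$e^{-na-o(n)}\le\mathbb P[A^i_n\ne\Theta]\le e^{-na}.$$
Thus $a_p=a$, which is part (1) of Theorem 1.

## 4. Observing the final action unidirectionally

To bound the error of $B^1_n$ from above, we compare it with a fixed rule. If an agent's posterior for $+1$ is $\pi$, every guess available to her is wrong with conditional probability at least $\min(\pi,1-\pi)$. Her own action is wrong with at most twice this probability, the factor two covering ties. Hence
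$$\mathbb P[\text{her action}\ne\Theta]\le2\,\mathbb P[T\ne\Theta]\tag{5}$$
for every guess $T$ that is a function of her information.

**Proposition 4.** *For $n\ge2$, $\ \mathbb P[B^1_n\ne\Theta]\le2(1+e^a)e^{-nb}$.*

*Proof.* Apply (5) to $T=\operatorname{sgn}(L^1_n+na\,A^2_{n-1})$. By symmetry we may condition on $\Theta=+1$. If $T\ne+1$, then either $L^1_n\le-na$, or else $A^2_{n-1}\ne+1$ and $L^1_n\le na$. By conditional independence and (4),
$$\mathbb P^+[T\ne+1]\le e^{-nI(-a)}+e^{-(n-1)a}e^{-nI(a)}=(1+e^a)e^{-nb}.\qquad\square$$

## 5. Observing all actions unidirectionally

For the matching lower bound, one history of agent 2's actions is enough.

**Proposition 5.** $\mathbb P[C^1_n\ne\Theta]\ge e^{-nb-o(n)}$.

*Proof.* Agent 2 plays $-1$ in all of the first $n-1$ periods exactly when her signals lie in $E_{n-1}(0)$. This set is decreasing and $L_{n-1}\le0$ on it, so by Lemma 2 its evidence is at least $(n-1)a$. If in addition agent 1's signals lie in $E_n(a)$, then $L^1_n<(n-1)a$, and (2) gives $C^1_n=-1$. By Lemma 3,
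$$\mathbb P^+[C^1_n=-1]\ge\mathbb P^+[E_{n-1}(0)]\,\mathbb P^+[E_n(a)]\ge e^{-n(a+I(a))-o(n)}.\qquad\square$$

An agent who sees all past actions can compute $B^1_n$, so (5) gives $\mathbb P[C^1_n\ne\Theta]\le2\,\mathbb P[B^1_n\ne\Theta]$. With Propositions 4 and 5, this shows that both limits exist and that $b_p=c_p=b$. This is part (2) of Theorem 1.

## 6. Observing all actions bidirectionally

When the agents watch each other, a history of actions still restricts their two signal sequences separately. The routine induction is in the appendix.

**Claim 6.** *Let $h$ be a possible history of both agents' actions in the first $n-1$ periods. There are sets $V^1,V^2\subseteq\{+1,-1\}^{n-1}$ such that $h$ occurs exactly when the signals of each agent $i$ lie in $V^i$. After $h$,*
$$D^i_n=\operatorname{sgn}\big(L^i_n-r(V^{3-i})\big).\tag{6}$$

To bound the probability of groupthink from above, we look only at the last period.

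**Proposition 7.** $\mathbb P^+[G_n]\le\mathbb P^+[D^1_n\ne+1,\ D^2_n\ne+1]\le2e^{-2nx}$.

*Proof.* If neither agent plays $+1$ after $h$, then adding the two inequalities given by (6) yields
$$L^1_n+L^2_n\le r(V^1)+r(V^2)=\log\frac{\mathbb P^-[h]}{\mathbb P^+[h]}.$$
So either $L^1_n+L^2_n\le2nx$, or the realized history satisfies $\mathbb P^+[h]\le e^{-2nx}\mathbb P^-[h]$. By (4), applied to $2n$ signals, the first event has $\mathbb P^+$-probability at most $e^{-2nI(x)}=e^{-2nx}$. Summing over the histories in the second event gives the same bound. $\square$

For the lower bound, consider the history in which both agents play $-1$ in each of the first $n$ periods. By (6) and induction, it occurs exactly when both signal sequences lie in the set $W_n$ defined recursively by
$$W_n=\{\omega:L_k<r_{k-1}\text{ for }k=1,\dots,n\},\qquad r_0=0,\quad r_n=r(W_n).$$
The next proposition is all we need to know about this recursion.

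**Proposition 8.** *For every $n$, $\ r_n\ge nx$. Consequently $E_n(x)\subseteq W_n$.*

*Proof.* We first check that $r_n\ge r_{n-1}$. Appending an unrestricted signal to the sequences in $W_{n-1}$ gives a set $W'$ with the same evidence, and $W_n=W'\cap\{L_n<r_{n-1}\}$. Discarding the largest values of a random variable cannot raise its mean, so
$$e^{-r_n}=\mathbb E^-[e^{L_n}\mid W_n]\le\mathbb E^-[e^{L_n}\mid W']=e^{-r_{n-1}}.$$
Inductively, the thresholds are nonnegative, so each $W_n$ contains $(-1,\dots,-1)$ and each $r_n$ is well defined.

Now suppose that $r_n<nx$. Then $L_n<r_{n-1}\le r_n<nx$ on $W_n$. The set $W_n$ is decreasing, because the thresholds are deterministic. Lemma 2 gives
$$r_n\ge nI(x)=nx,$$
a contradiction. The inclusion follows by comparing the definitions of $E_n(x)$ and $W_n$. $\square$

Propositions 7 and 8 and Lemma 3 now give
$$e^{-2nx-o(n)}\le\mathbb P^+[E_n(x)]^2\le\mathbb P^+[W_n]^2\le\mathbb P^+[G_n]\le2e^{-2nx}.$$
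Hence $\overline g_p=2x$, and it is a limit. Since $\mathbb P[D^i_n\ne\Theta]=\mathbb P^+[D^i_n\ne+1]\ge\mathbb P^+[G_n]$, we also have $\overline d_p\le\overline g_p$. This is part (3), and completes the proof of Theorem 1.

*Remark.* Ties do occur within $G_n$: an agent with signals $(-1,+1,+1)$ who has twice seen the action $-1$ is indifferent in period 3. So $G_n$ is a union of histories that carry different evidence. The factorization of $G_n$ in HMST (their Claim 18) does not distinguish an observed $0$ from an observed $-1$. Proposition 7 covers all of these histories at once.

## 7. Conclusion

The bounds on agent 1's speed in the two settings come from one inequality. A run of wrong actions that holds an agent's log-likelihood ratio below slope $y$ supplies the other with evidence at least $I(y)$ per period. With unidirectional observation the relevant slopes are $0$ and $a=I(0)$, for a total cost of $I(0)+I(a)=I(-a)$. With bidirectional observation both slopes are $x=I(x)$, for a total cost of $2I(x)=I(-x)$. The slowdown is then the inequality $x<a$.

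Theorem 1 bounds $\overline d_p$ only from above. A matching lower bound must also control the periods in which the agents disagree, and for that question we refer to Liu [2026].

## Appendix A. Additional proofs

*Proof of Lemma 3.* Let $\mathbb Q$ and $s$ be as in (3). Then
$$\mathbb P^+[L_n\le ny]\ge e^{-nI(y)-s\sqrt n}\;\mathbb Q\big[-\sqrt n\le L_n-ny\le0\big]=e^{-nI(y)-o(n)},$$
because the last probability has a positive limit by the central limit theorem.

Take a sequence with $L_n\le ny$, and put $Z_k=L_k-ky$ for $0\le k\le n$. Since $Z_n\le0=Z_0$, the maximum of $Z$ is attained at some $j<n$. For the rotated sequence $(\omega_{j+1},\dots,\omega_n,\omega_1,\dots,\omega_j)$, the corresponding centered sums are $Z_k-Z_j$ for $j<k\le n$, followed by $Z_n+Z_k-Z_j$ for $1\le k\le j$. All of these are nonpositive. Each of the $n$ rotations preserves $\mathbb P^+$, so a union bound gives
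$$\mathbb P^+[L_k\le ky\text{ for all }k\le n]\ge\tfrac1n\,\mathbb P^+[L_n\le ny].$$
Placing the signal $-1$ in front of a sequence in the left-hand event produces a sequence in $E_{n+1}(y)$. Therefore $\mathbb P^+[E_{n+1}(y)]\ge\frac qn\,e^{-nI(y)-o(n)}$. $\square$

*Proof of Claim 6.* The empty history has the product form, with both sets consisting of the empty sequence. Suppose that $h$ has this form. In period $n$, agent $i$ knows exactly her own signals and $h$, since she can reconstruct her own past actions. What she knows about the other's signals is therefore that they lie in $V^{3-i}$, and (2) gives (6). By (6), once $h$ is fixed, each agent's next action depends only on her own signals. So every possible extension of $h$ by one period again has the product form. $\square$
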